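# Do We Need Idle Workers? The Optimal Time Complexity of Parallel SGD When Computations Cannot Be Stopped

Claude

*Autonomous unpublished manuscript*

**Abstract.** When computation times are random and a started computation cannot be stopped, the optimal time complexity of parallel stochastic optimization is known only if the randomness is too weak to change the deterministic answer. We determine it for *arbitrary* times, which may be heterogeneous, correlated, heavy-tailed or infinite. The answer is an order statistic of the times. A method that knows nothing about them attains it, with no logarithmic loss. For independent times we obtain an explicit formula, extend it to random communication times, and match it with a synchronous method. Both methods leave workers idle on purpose, and we prove that this is necessary: even with identical workers, every method that keeps its workers busy can be slower than a synchronous one by an unbounded factor.

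## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d} f(x)$, where $n$ workers compute stochastic gradients of $f$ for a server. Communication is free until Section 4.

**Assumption 1.1.** The function $f$ is $L$-smooth and $f(x^0)-\inf f\le\Delta$. Each stochastic gradient uses a fresh sample, is unbiased, and has variance at most $\sigma^2$, where $\sigma>0$.

We call the computation of one stochastic gradient a *job*.

**Assumption 1.2 (Arbitrary Computation Times).** The $\ell$-th job of worker $i$ takes $\tau_{i\ell}\in(0,\infty]$ seconds, and $\sum_\ell\tau_{i\ell}=\infty$. A worker runs one job at a time and cannot stop it, but may be idle between jobs. If the array $(\tau_{i\ell})$ is random, it is independent of the samples and of the algorithm's coins.

In this model the expected running time of every algorithm may be infinite, so we work with quantiles. An algorithm *solves the problem by time $T$ with confidence $1-\delta$* if there is an event of probability at least $1-\delta$ on which it has returned a point $\bar x$ by time $T$, and conditioned on which $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$. We put
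$$K:=\lceil 4L\Delta/\varepsilon\rceil,\qquad B:=\lceil\sigma^2/\varepsilon\rceil,$$
so that $K$ steps of SGD with batch size $B$ suffice. The letters $c$ and $C$ denote small and large positive universal constants, and we assume $L\Delta\ge C\varepsilon$ throughout.

Our lower bounds concern *zero-respecting* algorithms, as is customary. These start at $x^0=0$, and their queries and output use only coordinates that are nonzero in some gradient already received. They may be randomized.

**Known methods and time complexities.** Suppose that worker $i$ always needs $\tau_i$ seconds, with $\tau_1\le\dots\le\tau_n$. Then the optimal time is of order
$$T_{\rm fixed}:=K\min_{m\in[n]}\max\Big\{\tau_m,\;B\Big(\sum_{i\le m}1/\tau_i\Big)^{-1}\Big\}$$
(Tyurin and Richtárik, 2023). It is attained by their Rennala SGD and by Ringmaster ASGD (Maranjyan et al., 2025a). Tyurin (2025) extended the theory to speeds that are arbitrary functions of the clock. In that model jobs can be stopped, and a worker's future speed does not depend on what it is asked to do. Begunov and Tyurin (2026) showed that $m$-Synchronous SGD, which waits for the first $m$ workers in each round, is within a factor $O(\log(n+1))$ of $T_{\rm fixed}$.

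**Random times.** Dutta et al. (2018) analyze particular methods under random times, and Maranjyan et al. (2025b) give upper bounds when slow jobs can be aborted. Begunov and Tyurin (2026) point out that current software does not support aborting, and they prove the only lower bound we know of for random times without it. For sub-exponential times with means $\tau_i$ and parameter $R$, their bound is $\Omega(T_{\rm fixed})$, provided that
$$\tau_1\max\{1,B/n\}\ge CR\sqrt B\log n .$$
For identical exponential times this condition requires $B\gtrsim n^2\log^2 n$. Their upper bound has an extra term proportional to $R$, and they name large variance as a case in which asynchrony may be needed.

**Should a worker ever be idle?** Asynchronous methods are designed to remove idle periods, or "bubbles". Begunov and Tyurin show that bubbles often cost little, and Maranjyan et al. (2025c) accept a slowdown in order to save work. Both treat the always-busy schedule as the benchmark for speed. We find the true optimum and show that the always-busy schedule can miss it by any factor.

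### 1.1 Contributions

♠ We determine the optimal time complexity for every array of computation times (Section 2). The lower bound holds even for algorithms that know the array. The matching method, Staggered SGD, knows nothing about it.

♣ For independent times with arbitrary distributions, we give an explicit formula with no condition on the tails (Section 3). It can be polynomially smaller than $T_{\rm fixed}$, already for exponential times.

♦ We determine the optimal time of centralized methods when communication times are also random and arbitrarily distributed. A synchronous method attains it up to constants (Section 4).

♥ Once $n/\log n$ exceeds a constant multiple of $B$, all always-busy methods can be unboundedly slower than a synchronous method (Section 5).

## 2 Optimal Time Complexity under Arbitrary Computation Times

Let $S_{i\ell}:=\tau_{i1}+\dots+\tau_{i\ell}$. Define the *cost* of job $(i,\ell)$ as
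$$\max\{K\tau_{i\ell},\;S_{i\ell}\}.$$
A job of cost at most $T$ can be finished by time $T$, and it is short enough to be one of $K$ consecutive steps within that time. Let $N(T)$ be the number of such jobs, and set
$$T_\star(M):=\inf\{T>0:\ N(T)\ge M\}.$$
Thus $T_\star(M)$ is the $\lceil M\rceil$-th smallest cost. The next two theorems show that **the optimal time complexity is $\Theta(T_\star(\Theta(KB)))$**.

**Theorem 2.1 (Lower Bound).** *There are a function and an oracle satisfying Assumption 1.1 with the following property. For every array and every zero-respecting algorithm, even one that knows the array, the probability of returning a point with $\|\nabla f(\bar x)\|^2\le2\varepsilon$ strictly before time $c\,T_\star(cKB)$ is at most $e^{-cK}$.*

**Algorithm 1 (Staggered SGD).** The input is $\delta\in(0,1/2]$. Set $b=\max\{B,\lceil\ln(6/\delta)\rceil\}$ and $M=\lceil224Kb/\delta\rceil$.

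1. Independently make each worker a *reserve* with probability $\delta/4$, and a *scout* otherwise. The scouts start at time $0$.
2. Let $\theta$ be the first time $T$ at which the scouts have finished at least $M$ jobs of cost at most $T$. Each reserve starts at an independent uniform time in $[\theta,11\theta]$.
3. Once started, a worker runs jobs back to back, each at the iterate that is current when the job begins.
4. The server discards gradients computed at old iterates. When it holds $b$ gradients at $x^k$, with average $g^k$, it sets $x^{k+1}=x^k-g^k/(2L)$.
5. After $K$ updates, return one of $x^0,\dots,x^{K-1}$ uniformly at random.

Steps 3 and 4 are Rennala SGD. Random initial delays come from packet routing (Leighton et al., 1994). Estimating an unknown optimum from a random part of the population comes from auction design (Goldberg et al., 2001).

**Theorem 2.2 (Upper Bound).** *Under Assumptions 1.1 and 1.2, for every array, Algorithm 1 solves the problem by time $12\,T_\star(450Kb/\delta)$ with confidence $1-\delta$, whenever this time is finite.*

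For constant $\delta$, the bound is $12\,T_\star(CKB)$. So Algorithm 1 reaches accuracy $\varepsilon$ within a constant multiple of the time that a fully informed algorithm needs for accuracy $c\varepsilon$. As in Tyurin (2025), the inner constants cannot be moved outside in general, because $T_\star$ can jump to infinity.

**Proof sketch.** On the standard hard function, an algorithm must finish $\Omega(K)$ "lucky" jobs one after another, and each job is lucky with probability $O(1/B)$. If this takes time $T$, then half of these jobs have cost $O(T)$. Hence there must be $\Omega(KB)$ jobs of that cost.

Conversely, take $\Theta(KB)$ jobs of cost at most $T$. They are wasted only if too many run at once, since one update then makes them all stale. A random shift of order $T$ for each worker leaves $O(B)$ of them running on average. The scouts find the right $T$. If a few workers own many of the cheap jobs, those workers finish the problem whatever their roles are. Otherwise the reserves receive their share of the cheap jobs. Full proofs are in Appendix B.

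The randomization and the factor $1/\delta$ are both unavoidable.

**Theorem 2.3 (Price of Unknown Times).** *Let $\varepsilon/(L\Delta)\le\delta\le1/2$, let $A\ge1$, and let $M\le n$ be a positive integer. Suppose that a zero-respecting algorithm is not given the array, yet solves every instance by time $A\,T_\star(M)$ with confidence $1-\delta$ whenever $T_\star(M)<\infty$. Then $M\ge cKB/\delta$, and the algorithm is not deterministic.*

## 3 Random Computation Model

**Assumption 3.1.** The times $\tau_{i\ell}\in(0,\infty]$ are independent, and their distribution depends only on $i$.

Write $F_i(t):=\mathbb P(\tau_{i1}\le t)$ and $\mu_i(T):=\mathbb E\min\{\tau_{i1},T\}$, and define
$$\Lambda(T):=\sum_{i=1}^n\frac{T\,F_i(T/K)}{\mu_i(T)},\qquad T_{\rm rand}(M):=\inf\{T>0:\ \Lambda(T)\ge M\}.$$
The function $\Lambda$ is right-continuous. It is nondecreasing because $T/\mu_i(T)$ is.

**Theorem 3.2 (Time Complexity under Random Computation).** *Let Assumptions 1.1, 1.2 and 3.1 hold. On the instance of Theorem 2.1, no zero-respecting algorithm solves the problem with confidence $1/2$ before time $c\,T_{\rm rand}(cKB)$. Algorithm 1 with $\delta=1/20$ solves every instance by time $24\,T_{\rm rand}(CKB)$ with confidence $9/10$.*

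The optimum therefore depends on the lower tail of each distribution at the scale of one step, and on its mean truncated at the scale of the whole run.

**Theoretical examples.** In the first three examples, changing $M$ by a constant factor changes $T_{\rm rand}(M)$ by at most a constant factor.

*Fixed times.* Here $\Lambda(T)=\sum_{i:\tau_i\le T/K}T/\tau_i$, so $T_{\rm rand}(KB)=T_{\rm fixed}$.

*Exponential times with common mean $\tau$.* Here $\Lambda(T)=\Theta\big(n\min\{1,T/(K\tau)\}\max\{1,T/\tau\}\big)$. The optimal time is
$$\Theta(\tau KB/n)\ \text{ for } n\le B,\qquad \Theta\big(\tau K\sqrt{B/n}\big)\ \text{ for } B\le n\le BK^2 .$$
In the second range $T_{\rm fixed}=\tau K$. So the lower bound of Begunov and Tyurin does not extend to all sub-exponential times, and workers beyond the first $B$ still give a square-root speedup.

*Pareto times.* Let $\mathbb P(\tau_{i1}>u)=u^{-\alpha}$ for $u\ge1$, with $\alpha\in(0,1)$ fixed. The mean is infinite. We have $\Lambda(T)=0$ for $T\le K$ and $\Lambda(T)=\Theta(nT^\alpha)$ for $T\ge2K$. The optimal time is $\Theta(\max\{K,(KB/n)^{1/\alpha}\})$.

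*Arbitrary times with finite means $\tau_i$.* Markov's inequality gives $\Lambda(2T)\ge\sum_{i:\tau_i\le T/K}T/\tau_i$. Hence the optimal time is always $O(T_{\rm fixed})$, however large the variance is.

## 4 A Synchronous Method Is Optimal, Even with Random Communication

**Assumption 4.1.** In addition to Assumption 3.1, each message between worker $i$ and the server takes an independent time distributed as $\kappa_i\in[0,\infty]$. Each direction of a link carries one vector at a time and works in parallel with the processor. Messages cannot be cancelled. Decisions do not depend on the durations of jobs or messages that have not yet started.

An algorithm is *centralized* if workers compute gradients only at $x^0$ and at points received from the server, and the server returns the answer. Here "zero-respecting" applies to each node separately, with respect to the vectors that it has received or computed.

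Put $G_i(t):=\mathbb P(\kappa_i\le t)$, $\nu_i(T):=\mathbb E\min\{\kappa_i,T\}$ and $\beta_i(t):=tF_i(t)/\mu_i(t)$. With $t=T/K$, define
$$\lambda_i(T):=T\,G_i(t)\min\Big\{\frac{F_i(t)}{\mu_i(T)},\ \frac{G_i(t)\min\{B,\beta_i(t)\}}{\nu_i(T)}\Big\},$$
$$T_{\rm comm}(M):=\inf\Big\{T>0:\ \sum_i\lambda_i(T)\ge M\Big\}.$$
The second entry of the minimum is $+\infty$ if $\nu_i(T)=0$. Each $\lambda_i$ is nondecreasing and right-continuous. If communication is free, then $T_{\rm comm}=T_{\rm rand}$.

**Algorithm 2 (Staggered Synchronous SGD).** The input is $T$. Set $t=T/K$ and divide time into rounds of length $4t$. Each worker is admitted from an independent uniform round in $\{1,\dots,164K\}$ onward.

1. At the start of round $k$, each admitted worker with no unfinished job or message downloads $x^k$.
2. If the download takes at most $t$, the worker runs jobs at $x^k$ back to back, until it has run $B$ jobs or their total duration is at least $t$. At time $3t$ into the round, it uploads the sum and the number of those gradients that took at most $t$ each.
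3. Let $m_k$ be the number of this round's gradients received by its end, let $g^k$ be their average, and put $a_k=\min\{m_k,B\}$. The server sets $x^{k+1}=x^k-\frac{a_k}{2LB}g^k$, with no step if $m_k=0$. Late messages are discarded.
4. When $\sum_k a_k\ge KB$, return $x^k$ with probability proportional to $a_k$.

Setting local batch sizes by a deadline is the idea of Anytime Minibatch (Ferdinand et al., 2019).

**Theorem 4.2 (Time Complexity with Communication).** *Let Assumptions 1.1, 1.2 and 4.1 hold. On the instance of Theorem 2.1, no centralized zero-respecting algorithm solves the problem with confidence $1/2$ before time $c\,T_{\rm comm}(cKB)$. For any finite $T\ge T_{\rm comm}(CKB)$, Algorithm 2 solves every instance by time $O(T)$ with confidence $9/10$.*

For fixed times, $T_{\rm comm}(KB)=Kt$, where $t$ is the least number with $\sum_{i:\max\{\tau_i,\kappa_i\}\le t}t/\tau_i\ge B$. This is the known complexity without compression (Tyurin et al., 2024). If all jobs and messages are exponential with mean $\tau$, the formula gives $\Theta(\tau K(B/n)^{1/4})$ for $B\le n\le BK^4$.

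Theorem 4.2 also addresses the large-variance question of Begunov and Tyurin. If the round length is tuned and local batch sizes may differ, synchronous rounds lose only constants, for all distributions.

## 5 When Idle Workers Are Needed

Let communication be free again. Call an algorithm *bubble-free* if every worker that it uses runs its jobs back to back from time $0$. Asynchronous SGD is bubble-free, and so are Rennala SGD and Ringmaster ASGD when jobs cannot be stopped.

By Lemma B.1 with $r=n$, Rennala SGD always finishes by time $T_\star(K(B+n))$. It is therefore optimal when $n=O(B)$. This fails for only slightly larger $n$.

**Theorem 5.1 (Bubbles Are Necessary).** *Let $n\ge CB\ln(8n)$ and $\ln(8n)\le cK$. For every $\rho>1$ there is a distribution on $\{1,\rho\}$ such that, if all times are drawn from it independently, the following hold.*

1. *On the instance of Theorem 2.1, no bubble-free zero-respecting algorithm solves the problem with confidence $1/2$ before time $\rho$.*
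2. *Algorithm 1 with $\delta=1/20$, and Algorithm 2 with $T=K$, solve every instance by time $O(K)$ with confidence $9/10$. In Algorithm 2, each worker computes at most one gradient per round.*

Since $\rho$ is arbitrary, the ratio is unbounded. Every job carries a risk of tying up its worker for a long time. A bubble-free method takes this risk on many jobs that it does not need, and so it runs out of workers early.

## 6 Conclusion

Without the option of stopping jobs, the optimal time is the $\Theta(KB)$-th smallest job cost. Reaching it can require idle workers, and one idle period per worker is enough.

The results have some limits. The lower bounds are for zero-respecting algorithms, and the guarantees concern quantiles of the running time. Section 4 excludes local steps and compression, and Algorithm 2 needs one number that depends on the distributions. We have not optimized the constants.

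## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*. arXiv:1912.02365.
- Begunov, G. and Tyurin, A. (2026). Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.
- Dutta, S., Joshi, G., Ghosh, S., Dube, P., and Nagpurkar, P. (2018). Slow and stale gradients can win the race. *AISTATS*.
- Ferdinand, N., Al-Lawati, H., Draper, S., and Nokleby, M. (2019). Anytime Minibatch: Exploiting stragglers in online distributed optimization. *ICLR*.
- Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
- Goldberg, A., Hartline, J., and Wright, A. (2001). Competitive auctions and digital goods. *SODA*.
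- Leighton, T., Maggs, B., and Rao, S. (1994). Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*.
- Maranjyan, A., Tyurin, A., and Richtárik, P. (2025a). Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. arXiv:2501.16168.
- Maranjyan, A., Shaikh Omar, O., and Richtárik, P. (2025b). MindFlayer SGD: Efficient parallel SGD in the presence of heterogeneous and random worker compute times. arXiv:2410.04285.
- Maranjyan, A., Saad, E. M., Richtárik, P., and Orabona, F. (2025c). ATA: Adaptive task allocation for efficient resource management in distributed machine learning. arXiv:2502.00775.
- Tyurin, A. (2025). Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.
- Tyurin, A., Pozzi, M., Ilin, I., and Richtárik, P. (2024). Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. *NeurIPS*.
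- Tyurin, A. and Richtárik, P. (2023). Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.

## A Auxiliary Results

### A.1 SGD with varying batches

The following is the standard argument of Ghadimi and Lan (2013).

**Lemma A.1.** *Fix $b\ge B$ and a finite sequence of batch sizes $m_k$. Put $a_k=\min\{m_k,b\}$ and assume $\sum_k a_k\ge Kb$. Run minibatch SGD with steps $\gamma_k=a_k/(2Lb)$, and return $\bar x=x^k$ with probability proportional to $\gamma_k$. Then $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.*

*Proof.* We have $L\gamma_k\le1/2$, and $L\gamma_k^2\sigma^2/(2m_k)\le\gamma_k\sigma^2/(4b)$ when $m_k>0$. Smoothness gives
$$\mathbb Ef(x^{k+1})\le\mathbb Ef(x^k)-\tfrac34\gamma_k\mathbb E\|\nabla f(x^k)\|^2+\gamma_k\tfrac{\sigma^2}{4b}.$$
Summing and using $\sum_k\gamma_k\ge K/(2L)$, we get $\mathbb E\|\nabla f(\bar x)\|^2\le\frac{8L\Delta}{3K}+\frac{\sigma^2}{3b}\le\varepsilon$. ∎

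In Algorithms 1 and 2, the durations and the scheduling coins determine which gradients are used. So Lemma A.1 applies conditionally on them, and it remains only to bound the stopping times.

### A.2 The hard instance

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$.

**Lemma A.2** (Carmon et al., 2020; Arjevani et al., 2023, Lemmas 2 and 3 and equation (17)). *For every integer $D\ge1$ and $p\in(0,1]$ there is a $152$-smooth $h:\mathbb R^D\to\mathbb R$ with $h(0)-\inf h\le12D$, such that $\|\nabla h(x)\|>1$ whenever $\operatorname{prog}(x)<D$. It has an unbiased gradient estimator $g(x,z)$, with $z\sim\mathrm{Bernoulli}(p)$, whose variance is at most $529(1-p)/p$ and which satisfies $\operatorname{prog}(g(x,z))\le\operatorname{prog}(x)+z$.*

Take
$$D=\Big\lfloor\frac{L\Delta}{3648\varepsilon}\Big\rfloor,\qquad p=\min\Big\{1,\frac{1058\varepsilon}{\sigma^2}\Big\},\qquad s=\frac{152\sqrt{2\varepsilon}}{L}.$$
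Let $f(x)=\frac{Ls^2}{152}h(x/s)$, with stochastic gradient $\sqrt{2\varepsilon}\,g(x/s,z)$. Then Assumption 1.1 holds, and $\|\nabla f(x)\|^2>2\varepsilon$ unless $\operatorname{prog}(x)=D$. Moreover,
$$D\ge4,\qquad K/36480\le D\le K,\qquad 1\le pB\le2116. \tag{1}$$

Attach an independent $z_{i\ell}$ to each job, and call the job *lucky* if $z_{i\ell}=1$. Say that an algorithm *succeeds* if it returns a point with $\|\nabla f(\bar x)\|^2\le2\varepsilon$. By Markov's inequality, solving by time $T$ with confidence at least $1/2$ implies succeeding by time $T$ with probability at least $1/4$.

**The chain.** Let communication be free. Put $u_0=0$. For $r\ge1$, let $u_r$ be the first time at which some job $J_r$ returns a vector with $\operatorname{prog}\ge r$. Since $J_r$ began before $u_r$, its query point has $\operatorname{prog}\le r-1$. Hence $J_r$ is lucky, its query point has $\operatorname{prog}$ exactly $r-1$, and it began no earlier than $u_{r-1}$.

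Success by time $T$ requires $u_D\le T$. In that case $J_1,\dots,J_D$ are distinct lucky jobs that run one after another within $[0,T]$.

### A.3 A renewal estimate

**Lemma A.3.** *Let $(d_\ell,w_\ell)$ be i.i.d. pairs with $d_\ell\in[0,\infty]$, $\mathbb P(d_1>0)>0$ and $w_\ell\in[0,M]$. Fix $T>0$, and let $\eta$ be the first $\ell$ with $d_1+\dots+d_\ell\ge T$. Put*
$$Y=\sum_{\ell\le\eta}w_\ell,\qquad \lambda=\frac{T\,\mathbb Ew_1}{\mathbb E\min\{d_1,T\}}.$$
*Then $\mathbb EY\le2\lambda$ and $\mathbb Ee^{-Y/M}\le(1+\lambda/(2M))^{-1}$. For independent variables $Y_i$ of this form, with parameters $\lambda_i$,*
$$\mathbb P\Big(\sum_iY_i<M\Big)\le\frac{6M}{\sum_i\lambda_i}. \tag{2}$$

*Proof.* Put $\tilde d_\ell=\min\{d_\ell,T\}$. Then $T\le\sum_{\ell\le\eta}\tilde d_\ell\le2T$. Wald's identity gives $\mathbb E\eta\le2T/\mathbb E\tilde d_1$, and then $\mathbb EY=\mathbb E\eta\,\mathbb Ew_1\le2\lambda$.

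Define $\alpha\ge0$ by $e^{\alpha T}=1+\lambda/(2M)$. Convexity of the exponential, and the bound $1-e^{-x}\ge x/2$ on $[0,1]$, give
$$\mathbb Ee^{\alpha\tilde d_1-w_1/M}\le\mathbb Ee^{\alpha\tilde d_1}-\mathbb E\big(1-e^{-w_1/M}\big)\le1+(e^{\alpha T}-1)\frac{\mathbb E\tilde d_1}{T}-\frac{\mathbb Ew_1}{2M}=1 .$$
So $\exp\sum_{\ell\le j}(\alpha\tilde d_\ell-w_\ell/M)$ is a nonnegative supermartingale in $j$. Stopping it at $\eta$ yields $\mathbb Ee^{-Y/M}\le e^{-\alpha T}$.

Finally, the probability in (2) is at most $e\prod_i(1+\lambda_i/(2M))^{-1}\le2eM/\sum_i\lambda_i$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

Put $M=D/(8p)$. Let $\mathcal J$ be the set of jobs of cost strictly less than $T_\star(M)$. It depends only on the array, and $|\mathcal J|<M$.

Suppose that the algorithm succeeds at a time $T<\frac D{2K}T_\star(M)$. The durations of $J_1,\dots,J_D$ sum to at most $T$, so at least $D/2$ of them are at most $2T/D$. Any job $(i,\ell)$ finished by time $T$ has $S_{i\ell}\le T$. These $D/2$ lucky jobs therefore have cost at most $2KT/D$, and they lie in $\mathcal J$.

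The number $X$ of lucky jobs in $\mathcal J$ is binomial with mean at most $D/8$. Hence
$$\mathbb P(X\ge D/2)\le e^{-D/2}\,\mathbb Ee^X\le e^{-D/2+(e-1)D/8}\le e^{-D/4}.$$
The theorem follows from (1). ∎

### B.2 Proof of Theorem 2.2

A job that begins at time $s$ and lasts $\tau$ seconds is *running* during $(s,s+\tau]$. Jobs that end simultaneously are processed in a fixed order, before any job begins at that moment. For the analysis, let the workers continue after the $K$-th update.

**Lemma B.1.** *Let $\mathcal J$ be a set of jobs finished by time $T$, at most $r$ of which are running at any moment. If $|\mathcal J|\ge K(b+r)$, then steps 3 and 4 of Algorithm 1 have made $K$ updates by time $T$.*

*Proof.* Otherwise fewer than $Kb$ gradients have been accepted. Each discarded job was running at the moment of some update, so at most $(K-1)r$ jobs of $\mathcal J$ have been discarded. Thus $|\mathcal J|<K(b+r)$. ∎

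**Lemma B.2.** *Fix $\theta<\infty$ and a set $\mathcal J$ of $10Kb$ jobs of cost at most $\theta$. Suppose that their workers start at independent uniform times in $[\theta,11\theta]$. Then $K$ updates are made by time $12\theta$ with probability at least $1-2e^{-2b}$.*

*Proof.* Write $s_j$ and $\tau_j$ for the start time and duration of job $j$. For $j\in\mathcal J$, let $X_j$ be the number of jobs $j'\in\mathcal J$ of other workers with $s_{j'}\le s_j<s_{j'}+\tau_{j'}$.

Condition on $s_j$. Each $j'$ is counted with probability at most $\tau_{j'}/(10\theta)\le1/(10K)$, and each worker contributes at most one job. So $X_j$ is a sum of independent Bernoulli variables with total mean at most $b$, and
$$\mathbb P(X_j\ge4b)\le e^{-4b+(e-1)b}\le e^{-2b}.$$
Call $j$ *good* if $X_j<4b$. By Markov's inequality, at least $5Kb$ jobs are good with probability at least $1-2e^{-2b}$.

Among the good jobs running at a given moment, let $j$ be one that began last. All the others are counted in $X_j$, so at most $4b$ good jobs are running. Every job of $\mathcal J$ ends by time $12\theta$. Apply Lemma B.1 to the good jobs with $r=4b$. ∎

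*Proof of the theorem.* Put $q=\delta/4$. Since $2M\le450Kb/\delta$, we have $T_\star(2M)<\infty$. Break ties between costs in a fixed way.

A scout finishes job $(i,\ell)$ at time $S_{i\ell}$, which is at most the cost of the job. So $\theta$ is the $M$-th smallest cost among the scouts' jobs. It is determined by the roles, and $\theta\ge T_\star(M)$.

The reserves own $2Mq$ of the $2M$ cheapest jobs in expectation. With probability at least $1-2q$ they own at most $M$ of them, and then $\theta\le T_\star(2M)$.

Let $\mathcal J$ consist of the $M$ cheapest jobs, all of which have cost at most $\theta$. Let $N_i$ be the number of them owned by worker $i$. Let $I$ consist of the $\min\{n,b\}$ workers with the largest $N_i$.

*Case 1: $\sum_{i\in I}N_i\ge2Kb$.* These jobs end by time $12\theta$ whatever the roles are, and at most $b$ of them run at once. Lemma B.1 gives $K$ updates by time $12\theta$.

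*Case 2: $\sum_{i\in I}N_i<2Kb$.* Then $n>b$, every $i\notin I$ has $N_i<2K$, and $\sum_{i\notin I}N_i\ge M/2$. Let $Z$ be the number of jobs of $\mathcal J$ owned by reserves outside $I$. Then
$$\mathbb Ee^{-Z/(2K)}=\prod_{i\notin I}\Big(1-q\big(1-e^{-N_i/(2K)}\big)\Big)\le e^{-qM/(8K)}\le e^{-7b}.$$
Hence $\mathbb P(Z<10Kb)\le e^{5b-7b}=e^{-2b}$. If $Z\ge10Kb$ and $\theta<\infty$, condition on the roles and apply Lemma B.2 to $10Kb$ of these jobs.

In both cases the algorithm stops by time $12\,T_\star(2M)$, except with probability at most $2q+3e^{-2b}\le\delta$. ∎

### B.3 Proof of Theorem 2.3

We work in dimension $D$. Workers $i>M$ have infinite times in all the arrays below. Put $T_1=A\max\{K,M\}$. Consider the *silent run*, in which no job ever returns. It depends only on the algorithm's coins. For $i\le M$, let $E_i$ be the event that worker $i$ has not been started by time $T_1$ in this run.

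First, let all jobs of worker $i$ take one second, and let all other jobs take infinite time. Then $T_\star(M)=\max\{K,M\}$. Take $f(x)=\frac L2\|x-x^*\|^2$ with $\|x^*\|^2=2\Delta/L$ and exact gradients. On $E_i$ the run is silent up to time $T_1$. Any point returned by then is $0$, and $\|\nabla f(0)\|^2=2L\Delta$. The assumed guarantee therefore forces
$$\mathbb P(E_i)\le\delta+\frac{\varepsilon}{2L\Delta}\le\frac{3\delta}2<1 .$$

Second, let $\tau_{i1}=2T_1$ for all $i\le M$, and let all other times be infinite. Then $T_\star(M)<\infty$. Take the hard instance. The run is silent up to time $T_1$, so every job started by then is evaluated at $0$. The jobs $J_2,\dots,J_D$ have nonzero query points. They are thus the first jobs of $D-1$ distinct workers $i$ for which $E_i$ occurs and $z_{i1}=1$. Since $E_i$ is independent of $z_{i1}$, Markov's inequality gives
$$\frac14\le\mathbb P(\text{success})\le\frac{p\sum_{i\le M}\mathbb P(E_i)}{D-1}\le\frac{3p\delta M}{2(D-1)}.$$
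By (1), $M\ge cKB/\delta$. For a deterministic algorithm, $\mathbb P(E_i)<1$ means $\mathbb P(E_i)=0$, which contradicts the same display. ∎

## C Proof of Theorem 3.2

Apply Lemma A.3 to worker $i$ with $d_\ell=\tau_{i\ell}$ and $w_\ell=\mathbf 1[\tau_{i\ell}\le T/K]$. The parameters of the resulting variables $Y_i$ sum to $\Lambda(T)$. Every job of cost at most $T$ is counted in some $Y_i$, and every counted job has cost at most $2T$. Hence $N(T)\le\sum_iY_i\le N(2T)$. For $M\ge1$ we obtain
$$\mathbb P\big(T_\star(M)\le T\big)\le\frac{2\Lambda(T)}M,\qquad \mathbb P\big(T_\star(M)>2T\big)\le\frac{6M}{\Lambda(T)}. \tag{3}$$

*Lower bound.* Let $c_1$ be the constant of Theorem 2.1, and put $M=c_1KB$. Since $L\Delta\ge C\varepsilon$, we may assume $M\ge1$ and $e^{-c_1K}\le1/8$. If $T<T_{\rm rand}(M/16)$, then (3) gives $\mathbb P(T_\star(M)\le T)<1/8$. On every other array, the probability of success by time $c_1T$ is at most $1/8$. The total is less than $1/4$.

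*Upper bound.* For $\delta=1/20$ we have $b\le5B$. Put $M=45000KB$. By Theorem 2.2, Algorithm 1 stops by time $12\,T_\star(M)$ with probability at least $19/20$ whenever this time is finite. For $T=T_{\rm rand}(120M)$, (3) gives $T_\star(M)\le2T$ with probability at least $19/20$. ∎

## D Proof of Theorem 4.2

Put $t=T/K$. When worker $i$ is fixed, we write $F=F_i(t)$, $G=G_i(t)$ and $\beta=\beta_i(t)$. A job or message is *short* if it takes at most $t$ seconds.

### D.1 Lower bound

Let $u_r$ now be the first time at which the server receives a vector with $\operatorname{prog}\ge r$. Fix $r\ge2$, and let $i$ be the sender of that vector. Before the upload began, worker $i$ finished a lucky job at a point with $\operatorname{prog}=r-1$. This point arrived in a download that began no earlier than $u_{r-1}$.

Associate with $r$ three tasks:

- that download;
- the first lucky job that uses the point from that download;
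- the first upload that worker $i$ begins after this job ends.

Uploads do not overlap, so the third task ends by time $u_r$. Thus all three tasks lie in $[u_{r-1},u_r]$. Different values of $r$ have different downloads and different jobs, because these begin in $[u_{r-1},u_r)$.

Put $T'=DT/(4K)<T$. Call $r\in\{2,\dots,D\}$ *quick* if $u_r\le T'$ and $u_r-u_{r-1}\le t$. For a quick $r$, all three tasks are short, and the job ends within $t$ seconds of the end of the download. Let $Q_i$ be the number of quick $r$ with sender $i$. We bound $\mathbb EQ_i$ in two ways.

*Counting jobs.* By Lemma A.3, worker $i$ finishes at most $2pTF/\mu_i(T)$ short lucky jobs by time $T'$ in expectation. Given the history at the end of such a job, the next upload to begin is short with probability at most $G$. So $\mathbb EQ_i\le2pTFG/\mu_i(T)$.

*Counting downloads.* Suppose that $\nu_i(T)>0$. By Lemma A.3, at most $2TG/\nu_i(T)$ short downloads end by time $T'$ in expectation. Condition on the history at the end of one of them. The jobs that begin afterwards have fresh durations and samples. By Lemma A.3 with horizon $t$, a lucky one ends within $t$ seconds with probability at most
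$$\min\{1,2p\beta\}\le2p\min\{B,\beta\},$$
where we used $pB\ge1$. The upload that follows the first lucky job on this download is short with conditional probability at most $G$. So $\mathbb EQ_i\le4pTG^2\min\{B,\beta\}/\nu_i(T)$.

Together these bounds give $\mathbb EQ_i\le4p\lambda_i(T)$. Success by time $T'$ forces at least $D-1-T'/t\ge D/2$ values of $r$ to be quick. Its probability is therefore at most $8p\sum_i\lambda_i(T)/D$. This is less than $1/4$ when $T<T_{\rm comm}(D/(32p))$, and (1) completes the proof. ∎

### D.2 Upper bound

Put $M=82KB$, $C_0=82\cdot14400$ and $H=C_0T$. Assume that $\sum_i\lambda_i(T)\ge C_0KB$.

Call one execution of steps 1 and 2 by a worker a *session*. Let $d$ be the total length of the rounds that it occupies. Let its *weight* $w\le B$ be the number of gradients that it delivers on time. The pairs $(d,w)$ of a worker are i.i.d. They are independent across workers and independent of the admission rounds.

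**One session.** Fix a worker with $\lambda_i(T)>0$. Given a short download, let $m$ be the number of jobs run, and let $v$ be the number of short ones among them. Then $v=\min\{B,Y\}$, where $Y$ is the variable of Lemma A.3 that counts short jobs with horizon $t$. Its parameter is $\beta$. Hence
$$\mathbb Ev\ge B\,\mathbb E\big(1-e^{-Y/B}\big)\ge\frac{B\beta}{2B+\beta}\ge\frac{\min\{B,\beta\}}3 .$$
We also have $\mathbb Ew=G^2\mathbb Ev$, and Wald's identity gives $\mathbb Ev=F\,\mathbb Em$.

The length $d$ is at most $7t$ plus the durations of the session's messages and jobs. Using Wald's identity again,
$$\mathbb E\min\{d,H\}\le7t+2\nu_i(H)+G\mu_i(H)\,\mathbb Ev/F .$$
Since $H/\mu_i(H)\ge T/\mu_i(T)$, and likewise for $\nu_i$, it follows that
$$\tilde\lambda_i:=\frac{H\,\mathbb Ew}{\mathbb E\min\{d,H\}}\ge\frac1{30}\min\big\{C_0KG^2\min\{B,\beta\},\ \lambda_i(T)\big\}.$$

We claim that $KG^2\min\{B,\beta\}\ge\min\{\lambda_i(T)/2,\,KB/4\}$. If $\nu_i(T)\ge t/2$, this follows from the second entry in the definition of $\lambda_i$. Otherwise $G\ge1/2$, because $\nu_i(T)\ge t(1-G)$. In that case, if $\beta\ge B$, the left side is at least $KB/4$. If $\beta<B$, it equals
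$$\frac{TG^2F}{\mu_i(t)}\ge\frac{TGF}{2\mu_i(T)}\ge\frac{\lambda_i(T)}2 .$$
This proves the claim. Consequently $\tilde\lambda_i\ge\frac1{30}\min\{\lambda_i(T),C_0KB/4\}$, and $\sum_i\tilde\lambda_i\ge C_0KB/120=120M$.

**Spreading the sessions.** Consider the sessions that begin less than $H$ seconds after their worker's admission. By (2), their total weight is at least $M$ with probability at least $19/20$. Condition on pairs $(d,w)$ for which this holds, and choose a set $\mathcal J$ of these sessions with total weight in $[M,2M]$.

Each session of another worker falls in a given round with probability at most $1/(164K)$. So for $j\in\mathcal J$, the other sessions of $\mathcal J$ in the round of $j$ have expected total weight at most $2M/(164K)=B$. Call $j$ *good* if this weight is less than $40B$. Each $j$ is good with probability at least $39/40$. By Markov's inequality, the good sessions have total weight at least $M/2$ with probability at least $19/20$.

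The good sessions in any one round weigh at most $41B$, so $a_k$ is at least $1/41$ of their weight in round $k$. Hence $\sum_k a_k\ge M/82=KB$. All these rounds end by time $4t\cdot164K+H+4t=O(T)$. ∎

## E Proof of Theorem 5.1

Let each job take $\rho$ seconds with probability $\pi=\ln(8n)/D$, and one second otherwise. By (1) and $\ln(8n)\le cK$, we have $\pi\le1/2$.

*Part 1.* With probability at least $1-n(1-\pi)^D\ge7/8$, no worker begins with $D$ consecutive one-second jobs. On this event, every job of a bubble-free algorithm that ends before time $\rho$ ends by time $D-1$. Each job takes at least one second, so the chain of Appendix A.2 has $u_D\ge D$. It follows that $u_D\ge\rho$. The probability of success before time $\rho$ is thus at most $1/8<1/4$.

*Part 2.* We have $F_i(1)\ge1/2$, and (1) gives $\mu_i(K)\le1+\pi K\le36481\ln(8n)$. Therefore
$$\Lambda(K)\ge\frac{nK}{72962\ln(8n)} .$$
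If $n\ge CB\ln(8n)$ with $C$ large enough, this exceeds the thresholds in the upper bounds of Theorems 3.2 and 4.2. Both algorithms then finish by time $O(K)$. For $T=K$, Algorithm 2 has $t=1$. Every job takes at least one second, so each session consists of a single job. ∎
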